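\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mypara}[1]{{\smallskip\noindent\bf #1}\hspace{0.1in}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Balanced Random Orthogonalization for Backward-Stable Federated Learning over Rayleigh Massive MIMO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

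\begin{abstract}
Random orthogonalization averages the updates of $K$ federated learning (FL) clients at an $M$-antenna receiver, using one common pilot and no transmitter channel knowledge. To give every client nearly its intended weight, it needs $M\gg K$. We show that the rank of the updates can take the place of $K$. Assume i.i.d.\ Rayleigh block fading, an error-free downlink between blocks, and updates of norm at most $H$ whose average distance from an unknown $r$-dimensional subspace is at most $\eta$, where $\eta\ge 2H/(K\,\SNR)$. Our method uses $R=O(\log\log(rH/\eta))$ one-pilot frames and $O(\varepsilon^{-2}r\log(2r)+\log R)$ antennas. With probability $0.9$, its output is a weighted average with \emph{all} $K$ weights in $[1-\varepsilon,1+\varepsilon]$, plus a residual $O(\eta/\sqrt M)$. When the output is read from one pilot-and-projection frame, $\varepsilon^{-2}r\ln r$ is the asymptotically sharp antenna threshold. Conversely, no $n$-slot protocol can reliably detect a reweighting of an i.i.d.\ client population by $1/(4n\sqrt M)$. For convex losses whose subgradients satisfy the same assumptions, we minimize a $(1\pm\varepsilon)$-reweighted objective, down to an additive error proportional to $\varepsilon\eta$, with antennas and airtime polynomial in the model dimension, $1/\varepsilon$ and $\log(H/\eta)$.
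\end{abstract}

\section{Introduction}

Over-the-air computation lets all clients of a federated learning (FL) task \cite{mcmahan} upload at once, so that uplink airtime need not grow with their number. Its standard forms rely on channel state information at the transmitters (CSIT) \cite{zhu,yang}. Wei, Shen, Yang and Poor \cite{wei} showed that a large receive array can replace this knowledge. In their \emph{random orthogonalization} method, the clients send a common pilot, and the base station (BS) projects the data slots onto the received pilot. As the number of antennas $M$ grows, each client's weight in the result tends to one.

This limit is not uniform in the number of clients $K$. Each weight fluctuates by about $\sqrt{K/M}$, and the convergence bound of \cite{wei} is close to the interference-free one only when $M\gg K$. For large $K$, a direction that matters to only a few clients is lost in the pilot interference of the others. Yet large $K$ is the reason to compute over the air. We therefore ask what a fixed array can deliver, without CSIT, about an arbitrarily large population.

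Our answer is that it can deliver the average of a slightly reweighted population. In the language of numerical analysis \cite{wilkinson}, aggregation can be made \emph{backward stable}. The method rests on two features of the frame in \cite{wei}. A client may amplify its pilot and attenuate its data by the same factor without causing bias. Also, the data slots carry a second-moment matrix of the updates, which the projection discards. Broadcasting this matrix lets each client find the right factor. Under i.i.d.\ Rayleigh block fading with an error-free downlink, we prove the following.
\begin{itemize}
\item For bounded updates near an $r$-dimensional subspace (Assumption~\ref{as:1}), all weights are within about $\sqrt{r\ln r/M}$ of one, up to a small additive residual (Theorem~\ref{thm:main}). For one-pilot projection frames, the leading constant is optimal, and a fixed local pilot rule forces $K$ in place of the factor $r$ (Theorem~\ref{thm:sharp}).
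\item No protocol with $n$ slots detects a reweighting of order $1/(n\sqrt M)$, whatever its codes, power or feedback (Theorem~\ref{thm:converse}). For nondegenerate data, this characterizes the attainable error for every continuous function of the average, up to a rescaling of the reweighting radius (Corollary~\ref{cor:modulus}).
\item Training as a whole can be made backward stable. For convex losses, no smoothness, conditioning or client similarity is needed beyond Assumption~\ref{as:1} (Theorem~\ref{thm:convex}). For smooth nonconvex losses, reweighted stationarity is reached at the rate of noiseless gradient descent (Theorem~\ref{thm:nonconvex}).
\end{itemize}

Multi-antenna aggregation with blind transmitters goes back to Amiri et al.\ \cite{amiri}. The sufficient antenna count reported for that approach in the survey \cite{survey} grows like $K^2\ln K$. The journal version \cite{weij} of \cite{wei} removes interference with a channel echo, which uses reciprocity to provide partial CSIT. Our clients learn nothing about the current channel. Energy-based schemes that separate positive and negative parts \cite{dahl} have small relative error along the coordinate axes, whereas we need it in all directions at once. Minimax bounds for a channel without fading are given in \cite{lee}, and norm-based client sampling is studied in \cite{chen}.

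Our pilot energies are regularized $\ell_1$ Lewis weights \cite{lewis,jls}. Lewis weights underlie Talagrand's $O(r\log r)$ embedding theorem \cite{talagrand}, and the contracting iteration that computes them is due to Cohen and Peng \cite{cohenpeng}. The truncation step in Theorem~\ref{thm:main} is adapted from \cite{lv}. Our contribution is to run this iteration through an unknown channel under a power limit, and to derive the backward-error bounds, their converses and the learning procedures.

Section~\ref{sec:model} gives the model and Section~\ref{sec:method} the method. Section~\ref{sec:analysis} contains the analysis, Section~\ref{sec:example} a closed-form example, and Section~\ref{sec:conc} the conclusion.

\section{System Model}\label{sec:model}

\subsection{FL Model}
Client $k\in[K]$ has a loss $f_k$ of a model $w\in\R^d$. For $b\in\R^K$ write $f_b=\frac1K\sum_k b_kf_k$, and let $f$ be the case $b_k\equiv1$. In one aggregation, client $k$ holds an update $x_k\in\R^d$, and the target is $\bar x=\frac1K\sum_kx_k$.

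\begin{definition}
A vector $\hat x$ is \emph{$(\varepsilon,\zeta)$-faithful} if
\[
\hat x=\frac1K\sum_k b_kx_k+\xi,\qquad \max_k|b_k-1|\le\varepsilon,\quad\norm\xi\le\zeta
\]
for some $b$ and $\xi$.
\end{definition}
The $b_k$ need not be unique or known to the BS. Comparing support functions shows that faithfulness is equivalent to
\begin{equation}\label{eq:alldir}
|\ip{u}{\hat x-\bar x}|\le\frac\varepsilon K\sum_k|\ip{u}{x_k}|+\zeta\norm u\quad\forall u\in\R^d.
\end{equation}
So clients that contribute nothing in a direction add nothing to the first error term in that direction.

\begin{assumption}\label{as:1}
For known $H$, $\eta$ and $r\in[d]$, we have $\norm{x_k}\le H$ for all $k$,
\[
\frac{2H}{K\,\SNR}\le\eta\le H,\qquad \frac1K\sum_k\dist(x_k,\mathcal V)\le\eta,
\]
where $\mathcal V$ is an unknown subspace of dimension at most $r$.
\end{assumption}
For $r=d$ the subspace condition is vacuous. The updates are otherwise arbitrary.

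\subsection{Communication Model}
In a block of $T$ slots, client $k$ sends $s_k\in\mathbb C^T$ with $\norm{s_k}^2\le T$, and the BS receives
\[
Y=\sum_k h_ks_k^{\mathsf T}+N\in\mathbb C^{M\times T}.
\]
The channels $h_k\sim\mathcal{CN}(0,I/M)$ are independent across clients and blocks, and nobody knows them in advance. The noise entries are i.i.d.\ $\mathcal{CN}(0,\sigma^2/M)$, and $\SNR=1/\sigma^2$.\footnote{This is the per-antenna normalization of \cite{weij}. The noise variance in \cite{wei} is written without the factor $1/M$.} The BS has an error-free downlink between blocks. A \emph{frame} is a block with one pilot slot and $d$ data slots.

Throughout, $C$ denotes a sufficiently large absolute constant whose value may change between occurrences.

\section{Balanced Random Orthogonalization}\label{sec:method}

Fix $\theta\in(0,1/20]$ and set
\begin{gather*}
\rho=\frac{\eta}{\theta r},\qquad a=\frac{(d+1)K\rho}{2H},\\
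R=2+\big\lceil\log_2\big(\theta^{-1}\ln(1+rH/\eta)\big)\big\rceil.
\end{gather*}
For $Q\succ0$ write $\norm x_Q=\norm{Q^{-1/2}x}$. Starting from $Q_1=\rho^2I$, frame $t\in[R]$ has three steps, with $Q=Q_t$.

\mypara{(1) Pilot balancing.} The BS broadcasts $Q$. Client $k$ computes
\[
\lambda_k=\norm{x_k}_Q/K,\qquad v_k=Q^{-1/2}x_k/\norm{x_k}_Q.
\]
Clients with $x_k=0$ stay silent and are omitted from the sums in the analysis of the method.

\mypara{(2) Uplink transmission.} Client $k$ sends $s_k=\sqrt{a\lambda_k}\,(1,v_k)$. The BS receives a pilot column $y_0$ and a data matrix $Y_1$.

\mypara{(3) Receiver computation.} The BS forms
\begin{align*}
\hat x&=a^{-1}Q^{1/2}\re(Y_1^{\mathsf H}y_0),\\
Q_{t+1}&=\rho^2I+a^{-1}Q^{1/2}\re(Y_1^{\mathsf H}Y_1)Q^{1/2}.
\end{align*}
The output is the vector $\hat x$ of frame $R$.

\smallskip
The power limit always holds, because $Q_t\succeq\rho^2I$ gives $\norm{s_k}^2=2a\lambda_k\le d+1$. By Assumption~\ref{as:1}, the normalized noise level satisfies
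\begin{equation}\label{eq:nu}
\nu:=\sigma^2/a\le\theta r/(d+1).
\end{equation}
Define $\Lambda(Q)=\sum_k\lambda_k$ and
\[
F(Q)=\frac1K\sum_k\frac{x_kx_k^{\mathsf T}}{\norm{x_k}_Q},\qquad\Phi(Q)=\rho^2I+F(Q).
\]
The transmitted signals are real, so the real and imaginary parts of the rows of $Y$ are i.i.d. Given the past, we thus have $m=2M$ i.i.d.\ centered Gaussian pairs $(p_i,z_i)\in\R\times\R^d$ with
\begin{gather}
\E p_i^2=\Lambda+\nu,\quad\E p_iz_i=\bar x,\quad\E z_iz_i^{\mathsf T}=F+\nu Q,\label{eq:mom}\\
\hat x=\frac1m\sum_ip_iz_i,\qquad Q_{t+1}=\rho^2I+\frac1m\sum_iz_iz_i^{\mathsf T}.\label{eq:samp}
\end{gather}
In particular, $\hat x$ is unbiased. The total pilot energy $\Lambda$ sets the interference level, as $K$ does in \cite{wei}. We will show that the iteration brings it down to about $r$.

\begin{remark}
The price is $R$ frames instead of one, and a heavier downlink. The matrix $Q_t-\rho^2I$ has rank at most $\min(2M,d)$, so each broadcast has $O(d\min(M,d))$ entries. No client is identified or addressed individually.
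\end{remark}

\section{Performance Analysis}\label{sec:analysis}

\subsection{Aggregation Error}
For $A,B\succ0$, the Thompson distance $\Delta(A,B)$ is the least $s\ge0$ with $e^{-s}B\preceq A\preceq e^sB$. It is a complete metric on positive definite matrices.

\begin{lemma}[\textbf{\em Balanced point}]\label{lem:fixed}
The map $\Phi$ is a $\frac12$-contraction for $\Delta$. Under Assumption~\ref{as:1}, its fixed point $Q_*$ satisfies
\[
\Lambda(Q_*)\le(1+\theta)r,\qquad\Delta(Q_1,Q_*)\le2\ln(1+rH/\eta).
\]
\end{lemma}
\begin{proof}
If $Q\preceq e^sQ'$ with $s\ge0$, then $\norm x_Q\ge e^{-s/2}\norm x_{Q'}$. Hence
\begin{equation}\label{eq:mono}
F(Q)\preceq e^{s/2}F(Q'),\qquad\Phi(Q)\preceq e^{s/2}\Phi(Q').
\end{equation}
This gives the contraction, as in \cite{cohenpeng}.

Let $E=Q_*^{-1}F(Q_*)=I-\rho^2Q_*^{-1}$. Then $0\preceq E\preceq I$ and $\tr E=\Lambda(Q_*)$. Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$. We have $\tr((I-\Pi)E)\le r$. Since $\norm{Q_*^{-1}x}\le\norm x_{Q_*}/\rho$, we also have
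\[
\tr(\Pi E)=\frac1K\sum_k\frac{\ip{\Pi x_k}{Q_*^{-1}x_k}}{\norm{x_k}_{Q_*}}\le\frac\eta\rho=\theta r.
\]
Finally, $q=\norm{Q_*}$ satisfies $q\le\rho^2+H\sqrt q$. Thus $\rho^2I\preceq Q_*\preceq(\rho+H)^2I$, and $H/\rho\le rH/\eta$.
\end{proof}

We use the following consequence of \cite[Corollary~2]{kl}. Let $\hat\Sigma$ be the sample covariance of $m$ i.i.d.\ $\mathcal N(0,\Sigma)$ vectors, where $\norm\Sigma\le2$ and $\tr\Sigma\le2r$. If $u\ge1$ and $m\ge r+u$, then with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:kl}
\norm{\hat\Sigma-\Sigma}\le C\sqrt{(r+u)/m}.
\end{equation}
Write $\Phi_t=\Phi(Q_t)$ and $\Sigma_t=\Phi_t^{-1/2}(F(Q_t)+\nu Q_t)\Phi_t^{-1/2}$.

\begin{lemma}[\textbf{\em Balancing over the air}]\label{lem:track}
Let Assumption~\ref{as:1} hold, let $\delta\in(0,1/2]$, and let $M\ge C\theta^{-2}(r+\ln(R/\delta))$. With probability at least $1-\delta/2$,
\begin{gather*}
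Q_R\preceq e^{9\theta}\Phi_R,\quad\Phi_R\preceq2Q_R,\quad\Lambda(Q_R)+\nu\le(1+7\theta)r,\\
\norm{\Sigma_R}\le1+2\theta,\qquad\tr\Sigma_R\le2r.
\end{gather*}
\end{lemma}
\begin{proof}
We maintain the relations
\begin{equation}\label{eq:inv}
Q_t\preceq e^{6\theta}Q_*,\qquad Q_t\preceq e^{9\theta}\Phi_t,
\end{equation}
which hold for $t=1$. Suppose they hold for $t$. Since $e^{9\theta}\le2$ and $\nu\le\theta$, we get $\norm{\Sigma_t}\le1+2\theta$. By \eqref{eq:mono}, $F(Q_t)\preceq e^{3\theta}F(Q_*)$. The function $y\mapsto y/(\rho^2+y)$ is increasing and concave and vanishes at zero. Applying it to the ordered eigenvalues and using \eqref{eq:nu} gives
\[
\tr\Sigma_t\le e^{3\theta}\Lambda(Q_*)+2\nu d\le2r.
\]
By \eqref{eq:kl}, the sample covariance $\hat\Sigma_t$ of the vectors $\Phi_t^{-1/2}z_i$ is within $\theta$ of $\Sigma_t$, except with conditional probability $\delta/(2R)$. On that event, the matrix
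\[
\Phi_t^{-1/2}Q_{t+1}\Phi_t^{-1/2}=I+\nu\Phi_t^{-1/2}Q_t\Phi_t^{-1/2}+\hat\Sigma_t-\Sigma_t
\]
has eigenvalues in $[1-\theta,1+3\theta]$. Hence $\Delta(Q_{t+1},\Phi_t)\le3\theta$.

By \eqref{eq:mono}, $Q_{t+1}\preceq e^{3\theta}\Phi_t\preceq e^{6\theta}Q_*$. Also $Q_t\preceq e^{12\theta}Q_{t+1}$, so $Q_{t+1}\preceq e^{3\theta}\Phi_t\preceq e^{9\theta}\Phi_{t+1}$. This proves \eqref{eq:inv} for $t+1$.

On the same events, $\Delta(Q_{t+1},Q_*)\le3\theta+\frac12\Delta(Q_t,Q_*)$. Lemma~\ref{lem:fixed} and the choice of $R$ give $\Delta(Q_R,Q_*)\le7\theta$. Therefore $\Lambda(Q_R)\le e^{3.5\theta}(1+\theta)r$ and $\Delta(\Phi_R,Q_R)\le10.5\theta$. The remaining claims follow from $\theta\le1/20$.
\end{proof}

\begin{theorem}[\textbf{\em Backward-stable aggregation}]\label{thm:main}
Let Assumption~\ref{as:1} hold, let $\delta\in(0,1/2]$ and $\ell=\ln(1/\delta)$, and let $M\ge C\theta^{-2}(r+\ln(R/\delta))$. With probability at least $1-\delta$, the output is $(\varepsilon,\zeta)$-faithful with
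\[
\varepsilon=\sqrt{\frac rM}\Big((1+C\theta)\sqrt{\ln r}+C\sqrt\ell\Big),\qquad
\zeta=\frac{C\eta}{\theta}\sqrt{\frac\ell M}.
\]
On the same event, the conclusions of Lemma~\ref{lem:track} hold and $\norm{\hat x-\bar x}_{Q_R}\le Cr\sqrt{\ell/M}$.
\end{theorem}
\begin{proof}
Condition on a past for which Lemma~\ref{lem:track} holds, and drop the index $R$. Regressing $z_i$ on $p_i$ in \eqref{eq:mom}--\eqref{eq:samp} gives
\begin{equation}\label{eq:err}
\hat x=\chi\bar x+s\,\Phi^{1/2}g,\qquad s=\sqrt{(\Lambda+\nu)\chi/m}.
\end{equation}
Here $m\chi=\sum_ip_i^2/(\Lambda+\nu)$ is chi-squared with $m$ degrees of freedom, and $g$ is an independent centered Gaussian vector with covariance at most $\Sigma$. By standard tail bounds, except with probability $\delta/3$,
\begin{equation}\label{eq:tails}
|\chi-1|\le C\sqrt{\ell/M}\le\theta,\qquad\norm g\le C\sqrt{r\ell}.
\end{equation}

Put $u_k=\Phi^{-1/2}x_k/\norm{x_k}_Q$. Then $\norm{u_k}^2\le e^{9\theta}\le2$, $x_k/K=\lambda_k\Phi^{1/2}u_k$, and
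\begin{equation}\label{eq:frame}
\sum_k\lambda_ku_ku_k^{\mathsf T}=\Phi^{-1/2}F\Phi^{-1/2}\preceq I.
\end{equation}
Since $\Phi=F+\rho^2I$, every $y\in\R^d$ satisfies
\begin{equation}\label{eq:dec}
\Phi^{1/2}y=\frac1K\sum_k\ip{u_k}{y}x_k+\rho^2\Phi^{-1/2}y,
\end{equation}
and the last term has norm at most $\rho\norm y$.

Taking $y=g$ and a union bound over clients would introduce $\ln K$. We avoid this by truncation. Each $\ip{u_k}{g}$ has variance at most $v=e^{11\theta}\le2$. Let $\tau^2=2v\ln(24r/\delta)$, and write $\ip{u_k}{g}=c_k+o_k$, where $c_k$ is the nearest point of $[-\tau,\tau]$. A standard normal $Z$ satisfies $\E(|Z|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Hence
\[
\E\sum_k\lambda_ko_k^2\le\frac{\Lambda v\delta}{24r}\le\frac\delta6.
\]
So $\sum_k\lambda_ko_k^2\le1$, except with probability $\delta/6$. By \eqref{eq:frame} and Cauchy--Schwarz, $y'=\sum_k\lambda_ko_ku_k$ then has norm at most one. Moreover, $\frac1K\sum_ko_kx_k=\Phi^{1/2}y'$.

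Apply \eqref{eq:dec} first to $g$ and then to $y'$. This turns \eqref{eq:err} into $\hat x=\frac1K\sum_kb_kx_k+\xi$, with
\[
b_k=\chi+s\big(c_k+\ip{u_k}{y'}\big),\qquad\xi=s\rho^2\Phi^{-1/2}(g+y').
\]
Thus $|b_k-1|\le|\chi-1|+s(\tau+\sqrt2)$ for all $k$, and $\norm\xi\le s\rho(\norm g+1)$. Substituting $s\le(1+C\theta)\sqrt{r/(2M)}$ and \eqref{eq:tails} gives $\varepsilon$ and $\zeta$. The last claim follows from \eqref{eq:err}, $\norm{\bar x}_Q\le\Lambda\le2r$ and $\Phi\preceq2Q$.
\end{proof}

The number of clients enters only through the lower limit on $\eta$, which becomes weaker as $K$ grows. The dimension $d$ does not enter the bounds. For $r=1$ and $\eta=H$ we recover an error of order $H/\sqrt M$, as in \cite{wei}. For larger $r$, the error on the leading $r$ directions becomes a reweighting, and only the part measured by $\eta$ remains additive.

\subsection{Lower Bounds}
In a \emph{projection frame}, client $k$ sends $(\alpha_k,\beta_kWx_k)$, and the BS outputs $cW^{-1}\re(Y_1^{\mathsf H}y_0)$. The real scalars $\alpha_k,\beta_k,c$ and the real invertible matrix $W$ may depend on all updates and all earlier frames. The scalar $c$ may also depend on $y_0$. Both the method of \cite{wei} and our last frame have this form.

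\begin{theorem}[\textbf{\em Sharp antenna threshold}]\label{thm:sharp}
Fix $\SNR$ and $\kappa\in(0,1)$. Let $r\to\infty$ and $\varepsilon\to0$, with $d,K\ge r$. Consider updates of norm at most $H$ that span at most $r$ dimensions. Call an output successful if it is $(\varepsilon,\varepsilon H/(K\sqrt r))$-faithful.
\begin{enumerate}
\item[(a)] If $M\ge(1+\kappa)\varepsilon^{-2}r\ln r$ and $\ln\ln\ln K\le r$, our method succeeds on every such input with probability $1-o(1)$, using $O(\log\log K)$ frames.
\item[(b)] If $M\le(1-\kappa)\varepsilon^{-2}r\ln r$, there is an input on which every projection frame succeeds with probability at most $\frac12+o(1)$.
\item[(c)] Suppose $K/r\to\infty$ and $\alpha_k=\alpha(x_k)$ for a fixed function $\alpha$. If $M\le(1-\kappa)\varepsilon^{-2}K\ln r$, the bound in (b) holds for such frames on some input.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), apply Theorem~\ref{thm:main} with $\eta=2H/(K\,\SNR)$, $\delta=1/\ln r$, and a small fixed $\theta$ depending on $\kappa$.

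For (b) and (c), take orthonormal $e_1,\dots,e_r$. Let $x_k=He_k$ for $k<r$ and $x_k=He_r$ for $k\ge r$. In (c), label the vectors so that $|\alpha(He_r)|$ is largest. Put $B_k=K\ip{\hat x}{e_k}/H$ and $\varepsilon'=\varepsilon(1+r^{-1/2})$. Success requires $|B_k-1|\le\varepsilon'$ for all $k<r$.

Condition on the past, and let $A=\sigma^2+\sum_j\alpha_j^2$ and $a_k=\alpha_k/\sqrt A$. Fix a small $\theta>0$. In (b), at most $r/(1+\theta)$ clients have $a_k^2>(1+\theta)/r$. In (c), $a_k^2\le1/(K-r+1)$ for all $k<r$. Let $M_0$ be the assumed upper bound on $M$. In both cases, for large $r$, there is $\cS\subseteq[r-1]$ of size $\lfloor\theta r/3\rfloor$ with
\[
\sum_{k\in\cS}a_k^2\le\theta,\qquad\max_{k\in\cS}a_k^2M_0\varepsilon^2\le(1+\theta)(1-\kappa)\ln r.
\]

Now condition on $y_0$. The variable $X=2M\norm{y_0}^2/A$ is chi-squared with $2M$ degrees of freedom, so $X\le2(1+\theta)M_0$ with probability $1-o(1)$. We have $B_k=Kc\beta_k\re(h_k^{\mathsf H}y_0)$ plus conditionally independent centered Gaussian noise. Put $D_k=Kc\beta_k\norm{y_0}/\sqrt{2M}$. Gaussian regression shows that $(B_k)_{k\in\cS}$ is conditionally Gaussian, with means $\mu_k=D_ka_k\sqrt X$ and covariance at least
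\[
\big[D_j(\mathbf 1_{j=k}-a_ja_k)D_k\big]_{j,k\in\cS}\succeq(1-\theta)\,\mathrm{diag}(D_k^2).
\]
If some $\mu_k<1-\varepsilon'$, success has conditional probability at most $\frac12$. Otherwise $D_k^2\ge(1-\varepsilon')^2/(a_k^2X)$ on $\cS$. Split off independent $\mathcal N(0,(1-\theta)D_k^2)$ components and condition on the remainder. Among intervals of a given length, the centered one has the largest Gaussian mass. Success therefore has probability at most $\Pr(|Z|\le t)^{|\cS|}$, where
\[
t^2=\frac{\varepsilon'^2X\max_{k\in\cS}a_k^2}{(1-\theta)(1-\varepsilon')^2}\le(2-\kappa)\ln r
\]
for small $\theta$ and large $r$. Since $\Pr(|Z|>t)\ge r^{-1+\kappa/2-o(1)}$, this probability tends to zero.
\end{proof}

Part (c) covers the equal pilots of \cite{wei} and every rule based on $\norm{x_k}$. We next show that some reweighting error is unavoidable for any design. A \emph{protocol} uses blocks of fixed lengths with total length $n$. It may use arbitrary client-specific encoders, shared and private randomness, unlimited power, and arbitrary feedback between blocks.

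\begin{theorem}[\textbf{\em Small reweightings are invisible}]\label{thm:converse}
Let $\pi,\pi'$ be probability laws with $|d\pi'/d\pi-1|\le\varepsilon\le1$. Draw the clients' data i.i.d.\ from $\pi$ or from $\pi'$. For every protocol, every $K$ and every $\sigma^2>0$, the two laws of the BS's observations are within total variation distance $2\varepsilon n\sqrt M$.
\end{theorem}
\begin{proof}
Write $d\pi'/d\pi=1+\gamma$. Mute each client independently, given its datum $z$. Use probability $\gamma_-(z)$ under $\pi$ and $\gamma_+(z)/(1+\gamma_+(z))$ under $\pi'$. Both are at most $\varepsilon$. Muted clients never transmit. In both cases the unmuted data follow the sub-probability law $\min(\pi,\pi')$, so the two muted executions look the same to the BS. It suffices to show that muting changes the law of the observations by at most $\varepsilon n\sqrt M$.

Couple the real and muted executions with the same data and randomness, and suppose that they agree before a block of length $T$. The $M$ rows of that block are i.i.d.\ complex Gaussian, with covariance $G/M$ or $(G-U)/M$ respectively, where
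\[
G=\sigma^2I+\sum_ks_ks_k^{\mathsf H},\qquad U=\sum_{k\text{ muted}}s_ks_k^{\mathsf H}.
\]
Let $\omega_j\in[0,1)$ be the eigenvalues of $G^{-1}U$. The squared Hellinger affinity of the two block laws is
\[
\prod_j\Big(1-\frac{\omega_j^2}{(2-\omega_j)^2}\Big)^M\ge1-M\sum_j\omega_j^2.
\]
Their total variation distance is thus at most $\sqrt M\tr(G^{-1}U)$. Couple the block maximally.

Given the data, the real execution is independent of the muted set. Hence
\[
\E\tr(G^{-1}U)\le\varepsilon\,\E\sum_ks_k^{\mathsf H}G^{-1}s_k\le\varepsilon T.
\]
The first disagreement occurs in this block with probability at most $\varepsilon T\sqrt M$. Summing over blocks completes the proof.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:converse} describe the attainable error through a modulus of continuity, in the manner of \cite{donoho}. Let $\pi$ be a law on the ball of radius $H$ in $\R^d$, with mean $\mu(\pi)$. For continuous $\psi:\R^d\to\R$, define
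\[
\Omega_\pi(\varepsilon)=\sup_{|d\pi'/d\pi-1|\le\varepsilon}|\psi(\mu(\pi'))-\psi(\mu(\pi))|.
\]

\begin{corollary}[\textbf{\em Every function of the average}]\label{cor:modulus}
(a) Let $\pi_K$ be the empirical law of updates of norm at most $H$. Suppose that $\frac1K\sum_k|\ip{u}{x_k}-c|\ge\eta$ for all unit $u$ and all $c\in\R$, for a known $\eta\ge4H/(K\,\SNR)$. If $M\ge C(d\ln(2d)+\ln R)$, then $R=O(\log\log(4dH/\eta))$ blocks of $d+2$ slots yield $\tilde x$ such that, with probability at least $0.9$, simultaneously for all $\psi$,
\[
|\psi(\tilde x)-\psi(\bar x)|\le\Omega_{\pi_K}\big(C\sqrt{d\ln(2d)/M}\big).
\]
(b) Fix $\pi,\psi,n,M$, let $\varepsilon=1/(4n\sqrt M)$, and let $0\le e_0<\Omega_\pi(\varepsilon)/2$. For all large $K$, every $n$-slot protocol misses $\psi(\bar x)$ by more than $e_0$ with probability at least $1/5$, for i.i.d.\ data from some $\pi'$ with $|d\pi'/d\pi-1|\le\varepsilon$.
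\end{corollary}
\begin{proof}
(a) Apply Theorem~\ref{thm:main} to $x_k'=(H,x_k)$, with $r=d+1$ and $\theta=1/20$. For a unit vector $(u_0,u)$, we have $\frac1K\sum_k|u_0H+\ip{u}{x_k}|\ge\eta/3$. This follows from the hypothesis if $\norm u\ge1/3$, and otherwise each term exceeds $H/2\ge\eta/2$. By \eqref{eq:alldir}, the residual can therefore be absorbed into the weights at a cost of $C/\sqrt M$. The output is then exactly $\frac1K\sum_kb_kx_k'$. Its first coordinate gives $\sum_kb_k$, so the BS obtains $\tilde x=\sum_kb_kx_k/\sum_kb_k$. This is the mean of a reweighting of $\pi_K$ within the stated radius.

(b) Choose $\pi'$ with $|\psi(\mu(\pi'))-\psi(\mu(\pi))|>2e_0$. Under each law, $\bar x$ converges in probability to its mean. If the protocol missed with probability below $1/5$ under both laws, it would give a test whose two error probabilities sum to at most $2/5+o(1)$. By Theorem~\ref{thm:converse}, this sum is at least $1/2$.
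\end{proof}

When $n$ is the airtime used in (a), both radii scale as $M^{-1/2}$. Their ratio is $O(Rd^{3/2}\sqrt{\ln(2d)})$, which does not depend on $K$, $M$ or $\psi$ for fixed $H/\eta$.

\subsection{Convergence Analysis}
Each aggregation comes with its own unknown weights. It is therefore not automatic that training solves any single reweighted problem. We obtain this with restarts, in which each client slightly raises its own weight when a query is worse for it than the last restart point. In this subsection $\theta=1/20$, and clients evaluate their own losses and gradients exactly.

\begin{theorem}[\textbf{\em Backward-stable convex FL}]\label{thm:convex}
Let $\cW\subset\R^d$ be a convex body of diameter $D$, and let each $f_k$ be convex and continuous on $\cW$. Suppose that the clients' subgradients satisfy Assumption~\ref{as:1} at each $w\in\cW$, with a subspace that may depend on $w$. For $\varepsilon,\gamma,\delta\in(0,1/2]$, put
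\[
S=\lceil\log_2(1/\gamma)\rceil,\qquad J=\lceil3d\ln(1/\gamma)\rceil.
\]
If $M\ge C\varepsilon^{-2}S^2r\ln(rSJR/\delta)$, then $SJR$ frames yield $\hat w\in\cW$ with the following property. With probability at least $1-\delta$, there is $b\in[1-\varepsilon,1+\varepsilon]^K$ such that
\[
f_b(\hat w)-\min_{\cW}f_b\le(5\gamma H+2\varepsilon\eta)D.
\]
\end{theorem}
\begin{proof}
Let $h=\varepsilon/(S+1)$, and choose any $w_0\in\cW$. In stage $s\in[S]$, put $\phi_k(w)=f_k(w)-f_k(w_{s-1})$ and
\begin{align*}
\Psi_\tau(w)&=\frac1K\sum_k\big(\phi_k(w)+\tau|\phi_k(w)|\big)\\
&=\max_{\norm{b-1}_\infty\le\tau}\big(f_b(w)-f_b(w_{s-1})\big).
\end{align*}
For $\tau\in[0,1]$ this is a maximum of convex functions, so it is convex.

\emph{Queries.} The BS makes queries $q_1,\dots,q_J$. At $q_j$, client $k$ multiplies its subgradient by $1+(s+\frac12)h\sgn\phi_k(q_j)$. These updates satisfy Assumption~\ref{as:1} with $(2H,2\eta,r)$. Aggregate them to get $g_j$. By Theorem~\ref{thm:main} and a union bound, all $SJ$ results are $(h/4,\varepsilon\eta)$-faithful with probability at least $1-\delta$. We work on this event.

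Each client's effective weight is then within $h/2$ of its chosen multiplier. It is positive, and $\norm{g_j}\le2H$. The subgradient inequality gives, for every $w\in\cW$,
\begin{equation}\label{eq:cut}
\ip{g_j}{q_j-w}\ge\Psi_{sh}(q_j)-\Psi_{(s+1)h}(w)-\varepsilon\eta D.
\end{equation}

\emph{One stage.} We use the center-of-gravity method with an accuracy certificate, as in \cite{nor}. Let $q_j$ be the centroid of
\[
\cW_j=\{w\in\cW:\ip{g_i}{q_i-w}\ge0\ \ \forall i<j\}.
\]
A cut through the centroid keeps at most a fraction $1-1/e$ of the volume \cite{grunbaum}. Hence $\mathrm{vol}(\cW_{J+1})<\gamma^d\,\mathrm{vol}(\cW)$. No $w\in\cW$ can have $\ip{g_j}{q_j-w}\ge2\gamma HD$ for all $j$, since $(1-\gamma)w+\gamma\cW$ would then lie in $\cW_{J+1}$. By the minimax theorem, there is a probability vector $\alpha$ with
\[
\max_{w\in\cW}\sum_j\alpha_j\ip{g_j}{q_j-w}\le2\gamma HD.
\]
If some $g_j=0$, we stop and put all the mass on that query. The BS finds $\alpha$ from its observations and sets $w_s=\sum_j\alpha_jq_j$. By \eqref{eq:cut} and Jensen's inequality,
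\begin{equation}\label{eq:stage}
\Psi_{sh}(w_s)\le\min_\cW\Psi_{(s+1)h}+\zeta,\quad\zeta=(2\gamma H+\varepsilon\eta)D.
\end{equation}

\emph{Progress.} Define
\[
\Gamma_s(\tau)=\min_{\norm{b-1}_\infty\le\tau}\Big(f_b(w_s)-\min_\cW f_b\Big).
\]
The bracket is nonnegative and convex in $b$. So $\Gamma_s$ is nonnegative and convex in $\tau$. The minimax theorem gives $\min_\cW\Psi_\tau=-\Gamma_{s-1}(\tau)$. Take the $b$ attaining $\Gamma_{s-1}(sh)$ and use \eqref{eq:stage}:
\begin{align*}
\Gamma_s(sh)&\le\Psi_{sh}(w_s)+\Gamma_{s-1}(sh)\\
&\le\Gamma_{s-1}(sh)-\Gamma_{s-1}((s+1)h)+\zeta\\
&\le\tfrac12\Gamma_{s-1}((s-1)h)+\zeta.
\end{align*}
The last line uses midpoint convexity and nonnegativity. Since $\Gamma_0(0)\le HD$, we get $\Gamma_S(Sh)\le\gamma HD+2\zeta$. As $Sh\le\varepsilon$, the point $\hat w=w_S$ has the required property.
\end{proof}

\begin{remark}
Suppose $K\,\SNR\ge2$, and take $r=d$, $\eta=2H/(K\,\SNR)$ and $\gamma=\varepsilon\eta/H$. Theorem~\ref{thm:convex} then covers all convex losses with subgradients bounded by $H$. Antennas and airtime are polynomial in $d$, $1/\varepsilon$ and $\log(K\,\SNR/\delta)$, and the excess loss is at most $14\varepsilon HD/(K\,\SNR)$. This resolves a single client. For example, let $\cW$ be a product, and let one client's loss depend only on a factor that no other loss involves. That client's own excess loss is at most $28\varepsilon HD/\SNR$, for every $K$. We count only communication here; exact centroids are expensive to compute.
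\end{remark}

The next result has a frame count that does not involve $d$.

\begin{theorem}[\textbf{\em Backward-stable nonconvex FL}]\label{thm:nonconvex}
Let the $f_k$ be differentiable on $\R^d$, let $\nabla f$ be $L$-Lipschitz, and let $f\ge f^*$. Suppose that the local gradients satisfy Assumption~\ref{as:1} wherever $f(w)\le f(w_0)$. Let $\varepsilon,\delta\in(0,1/2]$ and $M\ge C\varepsilon^{-2}r^2\ln(tR/\delta)$. Then $tR$ frames yield $\hat w$ such that, with probability at least $1-\delta$,
\[
\norm{\nabla f_b(\hat w)}\le\sqrt{2L(f(w_0)-f^*)/t}+\varepsilon\eta
\]
for some $b\in[1-\varepsilon,1+\varepsilon]^K$.
\end{theorem}
\begin{proof}
At $w_j$, aggregate the local gradients. By Theorem~\ref{thm:main}, with probability at least $1-\delta$, at every step the ellipsoid $\{z:\norm{z-\hat x}_{Q_R}\le\varepsilon/60\}$ contains $\nabla f(w_j)$. Let $p_j$ be its point of least Euclidean norm, and set $w_{j+1}=w_j-p_j/L$. The projection inequality gives $\ip{\nabla f(w_j)}{p_j}\ge\norm{p_j}^2$. Hence $f(w_{j+1})\le f(w_j)-\norm{p_j}^2/(2L)$.

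Output the $w_j$, $j<t$, with the smallest $\norm{p_j}$. For this index, $\norm{p_j}^2\le2L(f(w_0)-f^*)/t$. Since $Q_R\preceq2\Phi_R$, we can write $p_j-\nabla f(w_j)=\Phi_R^{1/2}y$ with $\norm y\le\varepsilon/20$. By \eqref{eq:dec}, $p_j=\nabla f_b(w_j)+\xi$ with $|b_k-1|\le\varepsilon$ and $\norm\xi\le\rho\varepsilon/20\le\varepsilon\eta$.
\end{proof}

\section{An Example}\label{sec:example}
We illustrate the gain with an exact calculation rather than a simulation. Let client $1$ hold $He_1$, and let the other $K-1$ clients hold $He_2$. Neglect receiver noise and regularization. With equal pilots, the weight of client $1$ is $\re(h_1^{\mathsf H}\sum_kh_k)$. It has mean one and variance $(K+1)/(2M)$. Weighting by norm changes nothing, because all norms are equal.

At the balanced point, $\lambda_1=1$ and $\lambda_k=1/(K-1)$ for $k>1$. The majority now spends as much pilot energy as one client, and the variance becomes $3/(2M)$. For $M=256$ and $K=10^6$, the standard deviation of the weight falls from about $44$ to about $0.077$.

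\section{Conclusion}\label{sec:conc}
Under i.i.d.\ Rayleigh fading, with bounded updates and feedback between blocks, a massive array without CSIT can act as an adder with slightly perturbed client weights and a small residual. The antennas needed are set by the approximate rank of the updates rather than by the number of clients, and the guarantee extends to the trained model.

The results have three limits. They control the form of the aggregation error, but do not remove its worst-case mean-square order $1/M$. The dependence on $r$ is proved sharp only for projection frames; for arbitrary protocols, our bounds match in $M$ but differ by the factor stated after Corollary~\ref{cor:modulus}. Finally, we have not treated correlated fading or a rate-limited downlink.

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
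\bibitem{zhu} G. Zhu, Y. Wang, and K. Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, 2020.
\bibitem{yang} K. Yang, T. Jiang, Y. Shi, and Z. Ding, ``Federated learning via over-the-air computation,'' \emph{IEEE Trans. Wireless Commun.}, 2020.
\bibitem{wei} X. Wei, C. Shen, J. Yang, and H. V. Poor, ``Random orthogonalization for federated learning in massive MIMO systems,'' in \emph{Proc. IEEE ICC}, 2022, arXiv:2201.12490.
\bibitem{wilkinson} J. H. Wilkinson, \emph{Rounding Errors in Algebraic Processes}. Prentice-Hall, 1963.
\bibitem{amiri} M. M. Amiri, T. M. Duman, D. G\"und\"uz, S. R. Kulkarni, and H. V. Poor, ``Blind federated edge learning,'' arXiv:2010.10030, 2020.
\bibitem{survey} S. M. Azimi-Abarghouyi, C. Fischione, and K. Huang, ``Over-the-air federated learning: Rethinking edge AI through signal processing,'' arXiv:2512.03719, 2025.
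\bibitem{weij} X. Wei, C. Shen, J. Yang, and H. V. Poor, ``Random orthogonalization for federated learning in massive MIMO systems,'' journal version, arXiv:2210.09881, 2022.
\bibitem{dahl} M. Dahl, Z. Chen, and E. G. Larsson, ``A unified framework for unbiased non-coherent over-the-air computation,'' arXiv:2605.28453, 2026.
\bibitem{lee} C.-Z. Lee, L. P. Barnes, and A. \"Ozg\"ur, ``Over-the-air statistical estimation,'' arXiv:2103.04014, 2021.
\bibitem{chen} W. Chen, S. Horv\'ath, and P. Richt\'arik, ``Optimal client sampling for federated learning,'' \emph{Trans. Mach. Learn. Res.}, 2022.
\bibitem{lewis} D. R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, vol. 63, 1978.
\bibitem{jls} A. Jambulapati, Y. P. Liu, and A. Sidford, ``Improved iteration complexities for overconstrained $p$-norm regression,'' in \emph{Proc. ACM STOC}, 2022.
\bibitem{talagrand} M. Talagrand, ``Embedding subspaces of $L_1$ into $\ell_1^N$,'' \emph{Proc. Amer. Math. Soc.}, vol. 108, 1990.
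\bibitem{cohenpeng} M. B. Cohen and R. Peng, ``$\ell_p$ row sampling by Lewis weights,'' in \emph{Proc. ACM STOC}, 2015, arXiv:1412.0588.
\bibitem{lv} Y. Lyubarskii and R. Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{kl} V. Koltchinskii and K. Lounici, ``Concentration inequalities and moment bounds for sample covariance operators,'' \emph{Bernoulli}, vol. 23, 2017. Numbering as in arXiv:1405.2468.
\bibitem{donoho} D. L. Donoho and R. C. Liu, ``Geometrizing rates of convergence, II,'' \emph{Ann. Statist.}, vol. 19, 1991.
\bibitem{nor} A. Nemirovski, S. Onn, and U. G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, vol. 35, 2010.
\bibitem{grunbaum} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol. 10, 1960.
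\end{thebibliography}

\end{document}
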